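\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the largest Gram determinant in a random matrix:\\ a Parisi formula}
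\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We choose $k$ rows of an $n\times p$ random matrix so as to maximise their Gram determinant. The entries are i.i.d., non-constant and have a finite fourth moment, and $k/n\to\alpha\in(0,1)$, $p/n\to\gamma\in(0,\infty)$ with $\gamma\neq\alpha$. We prove that the maximum exceeds the mean determinant by a factor $\exp((\cP+o(1))\sqrt n)$ in probability. The constant $\cP$ is the ground state energy of a spin glass. It is given by a Parisi formula and depends on the distribution only through its kurtosis. This follows from a Gaussian comparison theorem for arbitrary families of submatrices of a common shape bounded away from square. We also show that, as $\gamma\uparrow\alpha$, stable algorithms can attain with high probability only a vanishing fraction of $\cP$.
\end{abstract}

\tableofcontents

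\section{Introduction}
Consider an array of independent copies $X_{ij}$ of a real random variable with mean $m_1$ and central moments $\mu_r$. Throughout, the distribution is fixed and satisfies
\begin{equation}\label{Assump}
\mu_2>0,\qquad \mu_4<\infty.
\end{equation}
We write $\kappa=\mu_4/\mu_2^2-3\ge-2$, $[n]=\{1,\dots,n\}$, $(k)_l=k!/(k-l)!$, and $|A|$ for the determinant of a matrix $A$. Let $U=(X_{ij})_{n\times p}$. For $I\subset[n]$ with $\#I=k$, let $U_I$ consist of the rows of $U$ indexed by $I$, and put
\begin{equation}
H(I)=\log\frac{|U_I^TU_I|}{\mu_2^p\,(k)_p}\quad\text{if }k\ge p,
\qquad\qquad
H(I)=\log\frac{|U_IU_I^T|}{\mu_2^k\,(p)_k}\quad\text{if }k\le p .
\end{equation}
By the Cauchy--Binet formula, each denominator is the mean of its numerator up to a factor $1+\min(k,p)m_1^2/\mu_2$. Our subject is the maximum
\begin{equation}
M_n=\max_{\#I=k}H(I).
\end{equation}
It covers two classical optimisation problems:
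\begin{itemize}
\item For $k>p$, the maximiser is a \textbf{D-optimal design}: the best $k$ out of $n$ possible experiments in a linear model with $p$ parameters.
\item For $k<p$, it is a \textbf{maximum volume subset}: the $k$ out of $n$ vectors in $\R^p$ spanning the largest parallelepiped. See Nikolov \cite{Nikolov} for the worst case theory.
\end{itemize}

Moments of random determinants were used early on to estimate maximal determinants \cite{Turan}. Three later lines of work bear on $M_n$.
\begin{enumerate}
\item Nyquist, Rice and Riordan \cite{NRR} found the fourth moment of a determinant, and Dembo \cite{Dembo} the second moment of a Gram determinant, for symmetric entries. Beck \cite{Beck} solved both problems for general entries. The sixth moment of a determinant is due to Beck, Lv and Potechin \cite{BLP1,BLP2}. For centered entries and $p/k\to\rho<1$, Dembo's formula gives $\E e^{2H(I)}\to e^{\psi(\rho)}$, where
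\begin{equation}\label{Psi}
\psi(x)=\kappa x-2\log(1-x)=(\kappa+2)x+\sum_{m\ge2}\frac2m\,x^m .
\end{equation}

\item The logarithm of a single determinant is asymptotically normal under tail assumptions, see Nguyen and Vu \cite{NV}. Dumitriu and Paquette \cite{DP} proved a joint central limit theorem for linear spectral statistics of a fixed number of overlapping Gram matrices. A logarithmic kernel plus a fourth moment term, as in \eqref{Psi}, appears in their covariance.

\item Maxima over all principal submatrices have been studied for extreme eigenvalues, by Cai, Jiang and Li \cite{CJL} and by Dong, Jiang, Pham and Yao \cite{DJPY}.
\end{enumerate}
These results do not determine $M_n$. Each $H(I)$ fluctuates by $O(1)$, whereas the maximum over exponentially many correlated sets is decided by deviations of order $\sqrt n$.

\subsection*{Main results}
We find the limit of $M_n/\sqrt n$ in the generality of \cite{Beck}, that is, under \eqref{Assump} alone. To our knowledge, it was not known even for Gaussian entries. The first step is to show that $\psi$ governs the maxima of all Gram determinants of a given non-square shape at once.

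A \textbf{$(k,l)$-block} is a pair $s=(I,J)$ of subsets of $[n]$ with $\#I=k$ and $\#J=l<k$. We put $U_s=(X_{ij})_{i\in I,j\in J}$, and we define $H(s)$ and a centered Gaussian field $G(s)$ by
\begin{equation}\label{HG}
H(s)=\log\frac{|U_s^TU_s|}{\mu_2^l\,(k)_l},\qquad\qquad
\E\,G(I,J)\,G(I',J')=\psi\!\left(\frac{\#(I\cap I')\;\#(J\cap J')}{k^2}\right).
\end{equation}
The field $G$ is constructed in Section \ref{SecGS}.

\begin{theorem}\label{ThmComp}
Assume \eqref{Assump}, and fix $\varepsilon>0$ and an integer $d\ge1$. For each $n$, let $k\le n$ and $1\le l\le k-\varepsilon n$, and let $\cF$ be any nonempty deterministic family of $d$-tuples $(s_1,\dots,s_d)$ of $(k,l)$-blocks. Then
\begin{equation}\label{Comp}
\frac1{\sqrt n}\left(\max_{\cF}\sum_{a=1}^dH(s_a)-\E\max_{\cF}\sum_{a=1}^dG(s_a)\right)\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{definition}[Parisi constant]\label{DefP}
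Given $\alpha,\rho\in(0,1)$, let $\xi(q)=\psi(\rho q/\alpha)$, and let $z$ be standard normal. For $0=q_0<\dots<q_r=\alpha$ and $0\le\zeta_0\le\dots\le\zeta_{r-1}$, put $\Phi_r(x)=\max(x,0)$ and
\begin{equation*}
\Phi_i(x)=\frac1{\zeta_i}\log\E\exp\Big(\zeta_i\,\Phi_{i+1}\big(x+z\sqrt{\xi'(q_{i+1})-\xi'(q_i)}\,\big)\Big),
\end{equation*}
read as a plain expectation of $\Phi_{i+1}$ when $\zeta_i=0$. Then
\begin{equation}\label{Parisi}
\cP=\cP(\alpha,\rho,\kappa)=\inf\left\{\E\,\Phi_0\big(\lambda+z\sqrt{\xi'(0)}\,\big)-\lambda\alpha-\frac12\sum_{i=0}^{r-1}\zeta_i\int_{q_i}^{q_{i+1}}q\,\xi''(q)\,dq\right\},
\end{equation}
the infimum being over $r$, $(q_i)$, $(\zeta_i)$ and $\lambda\in\R$.
\end{definition}

\begin{theorem}\label{ThmParisi}
Assume \eqref{Assump}. Let $k/n\to\alpha\in(0,1)$ and $p/n\to\gamma\in(0,\infty)$ with $\gamma\ne\alpha$, and put $\rho=\min(\gamma/\alpha,\alpha/\gamma)$. Then
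\begin{equation}
\frac{M_n}{\sqrt n}\longrightarrow\cP(\alpha,\rho,\kappa)\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{corollary}\label{CorBounds}
Let $v_\alpha$ be the standard normal density evaluated at its $\alpha$-quantile. Then
\begin{equation*}
v_\alpha\sqrt{\frac\rho\alpha\,(\kappa+2)}\ \le\ \cP\ \le\ v_\alpha\sqrt{\frac\rho\alpha\Big(\kappa+\frac2{1-\rho}\Big)} .
\end{equation*}
\end{corollary}

\begin{corollary}\label{CorSimplex}
In the setting of Theorem \ref{ThmParisi} with $\alpha<\gamma$, regard the rows of $U$ as points of $\R^p$. The largest $(k-1)$-dimensional volume of a simplex with vertices at $k$ of these points is
\begin{equation*}
\frac{\sqrt{\mu_2^k\,(p)_k}}{k!}\;\exp\Big(\big(\tfrac12\cP+o(1)\big)\sqrt n\Big),\qquad\text{where $o(1)\to0$ in probability.}
\end{equation*}
\end{corollary}

\begin{example}[Signs, Gaussian and exponential entries]
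Let $k\sim n/2$ and $p\sim n/20$. By Corollary \ref{CorBounds},
\begin{itemize}
\item $\cP\le0.085$ for fair $\pm1$ or $0/1$ entries ($\kappa=-2$),
\item $0.252\le\cP\le0.266$ for Gaussian entries ($\kappa=0$),
\item $0.504\le\cP\le0.512$ for exponential entries ($\kappa=6$).
\end{itemize}
So the fourth moment does affect the limit, and $\cP\to\infty$ as $\kappa\to\infty$. The mean and the third moment, which both enter the exact formulae of \cite{Beck}, do not.
\end{example}

The last theorem concerns finding a good design. An \textbf{algorithm} is a sequence of measurable maps $\cA$ from $n\times p$ matrices to $k$-subsets of $[n]$. We call it \textbf{stable} if for every $\eta>0$ there is $\omega>0$ such that
\begin{equation*}
\Prob\big(\#(\cA(U)\setminus\cA(U'))>\eta n\big)\to0
\end{equation*}
whenever $U'$ is obtained from $U$ by resampling a deterministic set of at most $\omega n$ columns. Let $h(x)=-x\log x-(1-x)\log(1-x)$.

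\begin{theorem}\label{ThmAlg}
In the setting of Theorem \ref{ThmParisi}, let $\gamma<\alpha$ and put $\Lambda=-\log(1-\rho)$.
\begin{enumerate}
\item[(a)] For fixed $\alpha$ and $\kappa$, we have $\cP/\sqrt\Lambda\to2\sqrt{h(\alpha)}$ as $\gamma\uparrow\alpha$.
\item[(b)] There is $C_0$, depending only on $\kappa$, such that if $\Lambda\ge3$, then every stable algorithm satisfies
\begin{equation*}
\limsup_{n\to\infty}\ \Prob\Big(H(\cA(U))>C_0\sqrt{n\log\Lambda}\Big)<1 .
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}[Methods]
We write $H(s)$ as a sum over columns, following Girko's method of perpendiculars as in \cite{NV}. We then replace the summands by Gaussian ones inside a partition function. Such replacements are standard for spin glasses with independent couplings \cite{CH,Chatterjee}. Here the summands are dependent and may equal $-\infty$, so two further facts are needed. Their conditional covariances are nearly deterministic for all pairs of blocks simultaneously (Proposition \ref{PropCov}), and a single column can be replaced using only four moments (Proposition \ref{PropStep}).

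For the Gaussian problem we rely on Panchenko's extension \cite{Panchenko} of Talagrand's theorem \cite{Talagrand}. The closest precedent in spirit is the Parisi formula for extremal cuts of Dembo, Montanari and Sen \cite{DMS}. Theorem \ref{ThmAlg}(b) uses the overlap gap method of Gamarnik and Sudan \cite{GS}, in the sequential form due to Wein \cite{Wein}.
\end{remark}

\section{Proof of Theorem \ref{ThmComp}}
By scaling, we assume $\mu_2=1$. Let $Y_{ij}=X_{ij}-m_1$, let $V=(Y_{ij})_{n\times n}$ have columns $y_1,\dots,y_n$, and let $V_s$ be its submatrix indexed by a block $s$. We write $Y$ for a generic entry and $y$ for a generic column. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Constants may depend on $\varepsilon$, $d$ and the distribution, but never on $n$ or on the blocks.

\subsection{Gram--Schmidt process}\label{SecGS}
\begin{definition}[$P_{s,j},\delta_{s,j},H^\circ$]
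Let $s=(I,J)$ be a block. We run the same construction in two versions. In the \textbf{plain} version, $P_{s,0}$ is the orthogonal projection onto $\R^I\subset\R^n$ and $k_0=k$. In the \textbf{bordered} version, it is the projection onto the vectors of $\R^I$ with zero sum and $k_0=k-1$.

For $j\notin J$ put $P_{s,j}=P_{s,j-1}$ and $\delta_{s,j}=0$. For $j\in J$ put
\begin{equation*}
P_{s,j}=P_{s,j-1}-uu^T,\qquad u=\frac{P_{s,j-1}y_j}{\|P_{s,j-1}y_j\|},\qquad
\delta_{s,j}=\frac{\|P_{s,j-1}y_j\|^2}{\tr P_{s,j-1}}-1 .
\end{equation*}
If $P_{s,j-1}y_j=0$, we take for $u$ a measurably chosen unit vector in the range of $P_{s,j-1}$. Finally,
\begin{equation*}
H^\circ(s)=\sum_{j=1}^n\log(1+\delta_{s,j})\in[-\infty,\infty).
\end{equation*}
\end{definition}

The projection $P_{s,j}$ depends only on $y_1,\dots,y_j$. Its rank $r_{s,j}=k_0-\#(J\cap[j])\ge\varepsilon n-1$ is deterministic. Since volume is base times height,
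\begin{equation}\label{GS}
(k_0)_l\,e^{H^\circ(s)}=\big|(y_i^TP_{s,0}\,y_j)_{i,j\in J}\big| .
\end{equation}

\begin{definition}[$C_j,g_j$]
For blocks $s=(I,J)$ and $t=(I',J')$, put $c=\#(I\cap I')$, $b_j=\#(J\cap J'\cap[j])$ and
\begin{equation*}
C_j(s,t)=n\big(\psi(cb_j/k^2)-\psi(cb_{j-1}/k^2)\big).
\end{equation*}
Let $g_1,\dots,g_n$ be independent centered Gaussian fields with covariances $C_1,\dots,C_n$, independent of $V$.
\end{definition}

These fields exist. Indeed,
\begin{equation*}
b_j^m-b_{j-1}^m=1_{j\in J}\,1_{j\in J'}\sum_{i<m}\binom mi b_{j-1}^i,
\end{equation*}
the kernels $c$ and $b_{j-1}$ are inner products of indicator vectors, and the coefficients in \eqref{Psi} are nonnegative. Hence $C_j$ is positive semidefinite by the Schur product theorem. The field $G=n^{-1/2}\sum_jg_j$ has the covariance \eqref{HG}. The same construction defines $G$ jointly on all blocks with $k$ rows and at most $l$ columns.

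\subsection{Quadratic forms}
For symmetric matrices $A,B$, direct expansion gives
\begin{equation}\label{QCov}
\Cov(y^TAy,\,y^TBy)=2\tr AB+\kappa\sum_iA_{ii}B_{ii}.
\end{equation}
The following central limit theorem is well known.

\begin{lemma}\label{LemCLT}
Let $A=A_n$ be symmetric with $\|A\|=O(1)$, and put $N_n=(y^TAy-\tr A)/\sqrt n$. If $\E N_n^2\to\sigma^2$, then $N_n$ converges in law to $N(0,\sigma^2)$. In any case, $\Prob(|N_n|>\theta\sqrt n)=o(1/n)$ for each fixed $\theta>0$.
\end{lemma}
\begin{proof}
Replacing $Y$ by a bounded centered variable close to it in $L^4$ changes $N_n$ by a small amount in $L^2$, uniformly in $n$. So, for the first claim, we may take $Y$ bounded.

Let $L$ be the strictly lower triangular part of $A$. Cutting it into dyadic blocks shows that $\|L\|=O(\log n)$. Now $N_n$ is the sum of the martingale differences
\begin{equation*}
n^{-1/2}\big(A_{ii}(y(i)^2-\E Y^2)+2y(i)\,(Ly)(i)\big),
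\end{equation*}
whose fourth moments are $O(n^{-2})$. The sum of their conditional variances is a linear combination of a constant, $n^{-1}\sum_iA_{ii}(Ly)(i)$ and $n^{-1}\|Ly\|^2$. Its variance is therefore $O(n^{-1}\log^2n)$, and the martingale central limit theorem applies.

It follows that every subsequence of $N_n^2$ has a further subsequence which converges in law together with its means. Thus $N_n^2$ is uniformly integrable, which gives the second claim.
\end{proof}

Four moments do not provide exponential moments. However, we can recover these after conditioning on the large entries.

\begin{lemma}\label{LemExp}
For every $K>0$ there are $\theta,C>0$ with the following property. Let $\hat y$ be obtained from $y$ by setting to zero all coordinates of modulus at most $\theta n^{1/4}$, and put $T=\|\hat y\|^2/\sqrt n$. Then $\E T\to0$ and, for large $n$ and every orthogonal projection $P$,
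\begin{equation*}
\E\Big[\exp\Big(\frac K{\sqrt n}\big(\|Py\|^2-\tr P\big)\Big)\,\Big|\,\hat y\Big]\le e^{C(1+T)}.
\end{equation*}
\end{lemma}
\begin{proof}
First, $\E T\le\theta^{-2}\,\E[Y^4;|Y|>\theta n^{1/4}]\to0$.

From now on, all expectations are conditional on $\hat y$. Write $y=v+Z$, where $v$ is the conditional mean. The coordinates of $Z$ are independent and centered, with
\begin{equation*}
|Z_i|\le M:=2\theta n^{1/4},\qquad \E Z_i^2\le1,\qquad \E Z_i^4\le16\mu_4 .
\end{equation*}
The mean of $Y$ given $|Y|\le\theta n^{1/4}$ is $O(n^{-3/4})$, so $\|v\|^2\le\|\hat y\|^2+1$ for large $n$. Let $A$ be the off-diagonal part of $P$. Then $\|A\|\le1$ and
\begin{equation*}
\|Py\|^2-\tr P\le\|v\|^2+2v^TPZ+\sum_iP_{ii}(Z_i^2-\E Z_i^2)+Z^TAZ .
\end{equation*}
By H\"older's inequality, it suffices to bound the exponential moments of the last three terms at $x=3K/\sqrt n$.

Hoeffding's lemma gives $\E\exp(2xv^TPZ)\le\exp(2x^2M^2\|v\|^2)\le e^{C(1+T)}$. The variables $xP_{ii}(Z_i^2-\E Z_i^2)$ are independent, centered and bounded, with variances $O(1/n)$. So their sum has a bounded exponential moment.

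For the last term, let $W=Z-Z'$ with $Z'$ an independent copy of $Z$. Since $A$ has zero diagonal, Jensen's inequality gives $\E e^{xZ^TAZ}\le\E e^{xW^TAW}$. In law, $W=D\epsilon$, where $D=\operatorname{diag}(|W_i|)$ and $\epsilon$ is an independent vector of random signs. We use the moment generating function form of the Hanson--Wright inequality \cite{RV}: if $B$ has zero diagonal and $\|B\|$ is below an absolute constant, then $\E e^{\epsilon^TB\epsilon}\le e^{C\|B\|_\HS^2}$. For $B=xDAD$ we have
\begin{equation*}
\|B\|\le4xM^2=48K\theta^2,\qquad \|B\|_\HS^2=x^2\sum_{i,j}A_{ij}^2W_i^2W_j^2\le x^2\sum_iW_i^4 .
\end{equation*}
For small $\theta$ we obtain $\E e^{xW^TAW}\le\prod_i\E e^{Cx^2W_i^4}$. This is $O(1)$, because $x^2W_i^4$ is bounded and has mean $O(1/n)$.
\end{proof}

\subsection{Conditional covariances}
\begin{proposition}\label{PropCov}
In either version there is a sequence $\eta_n\to0$ such that, for large $n$ and with probability at least $1-e^{-n}$,
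\begin{equation*}
\big|\,n\,\E[\delta_{s,j}\delta_{t,j}\mid y_1,\dots,y_{j-1}]-C_j(s,t)\big|\le\eta_n
\qquad\text{for all blocks $s,t$ and all $j$.}
\end{equation*}
\end{proposition}
\begin{proof}
Fix $s=(I,J)$, $t=(I',J')$ and a small $\theta>0$. In view of \eqref{QCov}, we follow the quantities
\begin{equation*}
\tau_j=\tr P_{s,j}P_{t,j},\qquad\qquad \nu_j=\sum_i(P_{s,j})_{ii}^2 .
\end{equation*}
At step $j$, write $P=P_{s,j-1}$ and $Q=P_{t,j-1}$. Let $r,r'$ be their ranks, $u,u'$ the unit vectors removed from them, and $D$ the diagonal part of $P$. With $e=1_{j\in J}$ and $e'=1_{j\in J'}$,
\begin{align*}
\tau_j-\tau_{j-1}&=-e\,u^TQu-e'\,u'^TPu'+ee'(u^Tu')^2,\\
\nu_j-\nu_{j-1}&=e\Big(-2u^TDu+\sum_iu_i^4\Big).
\end{align*}
In particular, both increments are always bounded by $3$ in modulus.

Call step $j$ \emph{regular} if $\sum_i(Py_j)_i^4\le\theta n^2$ and
\begin{equation*}
|y_j^TAy_j-\tr A|\le\theta n\qquad\text{for }A=P,\ Q,\ PQ,\ PQP,\ QPQ,\ PDP .
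\end{equation*}
We have $\E[(Py_j)_i^4\mid P]\le C$. By \eqref{QCov} and Markov's inequality, a step is therefore irregular with conditional probability at most $C_\theta/n$, whatever the past. So more than $\theta n$ steps are irregular with probability at most
\begin{equation*}
2^n(C_\theta/n)^{\theta n}.
\end{equation*}
This bound is superexponentially small, and there are at most $16^n$ pairs of blocks. Hence, for large $n$ and with probability at least $1-e^{-n}$, every pair has at most $\theta n$ irregular steps. We work on this event.

At a regular step, substituting the definitions of $u$ and $u'$ gives
\begin{equation}\label{Rec}
\tau_j-\tau_{j-1}=-\Big(\frac er+\frac{e'}{r'}\Big)\tau_{j-1}+\frac{ee'}{rr'}\,\tau_{j-1}^2+O(\theta),
\qquad
\nu_j-\nu_{j-1}=-\frac{2e}r\,\nu_{j-1}+O(\theta).
\end{equation}
Put $x_j=c/(k^2-cb_j)$. Then $0\le x_j\le1/(k-l)$ and $x_j-x_{j-1}=ee'x_jx_{j-1}$. It follows that
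\begin{equation*}
\tau_j^*=r_{s,j}\,r_{t,j}\,x_j,\qquad\qquad \nu_j^*=r_{s,j}^2/k
\end{equation*}
satisfy \eqref{Rec} with errors $O(1/n)$ in place of $O(\theta)$. They also match $\tau_0$ and $\nu_0$ up to $O(1)$.

All four quantities are $O(n)$, and on that range the main terms of \eqref{Rec} are $O(1/n)$-Lipschitz. Thus the error $E_j=|\tau_j-\tau_j^*|+|\nu_j-\nu_j^*|$ obeys
\begin{equation*}
E_j\le(1+C/n)E_{j-1}+C\big(\theta+1/n+1_{\text{step $j$ is irregular}}\big).
\end{equation*}
Consequently $E_j\le C\theta n$ for all $j$, once $n$ is large.

Now $\sum_{i\in I}(P_{ii}-r/k)^2=\nu_{j-1}-r^2/k\le C\theta n$. The same holds for $Q$, by considering the pair $(t,s)$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_iP_{ii}Q_{ii}=c\,rr'/k^2+O(\sqrt\theta\,n).
\end{equation*}
For $j\in J\cap J'$, formula \eqref{QCov} then yields
\begin{equation*}
n\,\E[\delta_{s,j}\delta_{t,j}\mid y_1,\dots,y_{j-1}]
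=n\Big(2x_{j-1}+\frac{\kappa c}{k^2}\Big)+O(\sqrt\theta)
=\frac{nc}{k^2}\,\psi'\Big(\frac{cb_{j-1}}{k^2}\Big)+O(\sqrt\theta).
\end{equation*}
The main term equals $C_j(s,t)+O(1/n)$. For $j\notin J\cap J'$, both the conditional covariance and $C_j(s,t)$ vanish. It remains to let $\theta\to0$ slowly with $n$.
\end{proof}

\subsection{Replacing one column}
Fix $\beta>0$, a sequence $\eta_n\to0$ and a function $\phi\in C_c^\infty(\R)$, with $\phi(-\infty)=0$. Consider the following deterministic data.
\begin{itemize}
\item A probability measure $\pi$ on a finite set of indices $\sigma$. We write $\av{\cdot}$ for the average over $\pi$.
\item For each $\sigma$, functions $\delta_{\sigma,1},\dots,\delta_{\sigma,d}$ of $y$. Each is either zero or of the form $\|Py\|^2/\tr P-1$, with $P$ an orthogonal projection of rank at least $\varepsilon n$. We put
\begin{equation*}
\Delta_\sigma=\sqrt n\sum_a\delta_{\sigma,a},\qquad\qquad w_\sigma=\prod_a(1+\delta_{\sigma,a})^{\beta\sqrt n}.
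\end{equation*}
\item The law of a centered Gaussian vector $(g_\sigma)$ with $|\E g_\sigma g_{\sigma'}-\E\Delta_\sigma\Delta_{\sigma'}|\le\eta_n$ for all $\sigma,\sigma'$.
\end{itemize}

\begin{proposition}\label{PropStep}
Let $S=\log\av w$ and $S'=\log\av{e^{\beta g}}$. Uniformly in the data and in $x\in\R$,
\begin{equation*}
\E\,\phi(x+S/n)-\E\,\phi(x+S'/n)=o(1/n).
\end{equation*}
\end{proposition}
\begin{proof}
It suffices to treat an arbitrary sequence of data, and we may pass to subsequences. The variances of $g_\sigma$ are bounded. Since $S'\ge\beta\av g$ and $\E e^{S'}\le C$, the variable $S'$ is bounded in $L^2$.

\emph{Upper tail of $S$.} We have
\begin{equation*}
w_\sigma^2\le e^{2\beta\Delta_\sigma}\le\frac1d\sum_a\exp(2\beta d\sqrt n\,\delta_{\sigma,a}).
\end{equation*}
Each exponential on the right is at most $1+\exp(K(\|Py\|^2-\tr P)/\sqrt n)$, where $K=2\beta d/\varepsilon$. The variable $T$ of Lemma \ref{LemExp} does not depend on $P$, so that lemma gives
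\begin{equation}\label{W2}
\E\big[\av{w^2}e^{-CT}\big]\le C',\qquad\qquad\E T\to0 .
\end{equation}
Thus $\av{w^2}$ is tight. As $e^{2S}\le\av{w^2}$, the variable $2S-CT$ has a bounded exponential moment. Hence $\max(S,0)$ is uniformly integrable.

\emph{Lower tail of $S$.} Let $\Omega$ be the random set of those $\sigma$ for which all $\delta_{\sigma,a}\ge-1/2$. Let $\mathcal E$ be the event $\pi(\Omega)\ge1/2$. By Lemma \ref{LemCLT},
\begin{equation}\label{Bad}
\Prob(\mathcal E^c)\le2\,\E\,\pi(\Omega^c)=o(1/n).
\end{equation}
We have $\log(1+\delta)\ge-2|\delta|$ for $\delta\ge-1/2$. On $\mathcal E$, Jensen's inequality on $\Omega$ therefore gives
\begin{equation*}
S\ge-\log2-4\beta\sqrt n\,\Big\langle\sum_a|\delta_{\sigma,a}|\Big\rangle .
\end{equation*}
The right-hand side is bounded in $L^2$. We conclude that $S1_{\mathcal E}$ is uniformly integrable.

\emph{The law of $S$.} Fix $m\ge1$ and take any indices $\sigma_1,\dots,\sigma_m$, depending on $n$. Then $\log w_{\sigma_i}-\beta\Delta_{\sigma_i}\to0$ in probability. Linear combinations of the $\Delta_{\sigma_i}$ are of the form treated in Lemma \ref{LemCLT}. So, along any subsequence on which the covariances converge, $(w_{\sigma_i})_{i\le m}$ and $(e^{\beta g_{\sigma_i}})_{i\le m}$ have the same limit law. For each fixed $B>0$, it follows that
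\begin{equation*}
\max_{\sigma_1,\dots,\sigma_m}\Big|\E\prod_i\min(w_{\sigma_i},B)-\E\prod_i\min(e^{\beta g_{\sigma_i}},B)\Big|\to0 .
\end{equation*}
Averaging over $\pi^{\otimes m}$, we see that the bounded variables $\av{\min(w,B)}$ and $\av{\min(e^{\beta g},B)}$ have asymptotically equal moments of all orders. The truncation errors are at most $\av{w^2}/B$ and $\av{e^{2\beta g}}/B$, and both numerators are tight. Hence, along a subsequence, $\av w$ and $\av{e^{\beta g}}$ have a common limit law. This law has no atom at zero, because $S'$ is tight. So $S1_{\mathcal E}$ and $S'$ also have a common limit law, and uniform integrability gives
\begin{equation}\label{Means}
\E S1_{\mathcal E}-\E S'\to0 .
\end{equation}

Finally, for real $v$,
\begin{equation*}
\big|n\big(\phi(x+v/n)-\phi(x)\big)-\phi'(x)v\big|\le C\min(|v|,v^2/n).
\end{equation*}
For $v=S1_{\mathcal E}$ and for $v=S'$, the mean of the right-hand side tends to zero by uniform integrability. The claim now follows from \eqref{Bad}, \eqref{Means} and the boundedness of $\phi$.
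\end{proof}

\subsection{Conclusion}
\begin{proposition}\label{PropCirc}
Statement \eqref{Comp} holds with $H^\circ$ in place of $H$, in either version.
\end{proposition}
\begin{proof}
Fix $\beta>0$. For $0\le j\le n$ define
\begin{equation*}
Z_j=\sum_{\cF}\exp\bigg(\beta\sum_{a=1}^d\Big(\sqrt n\sum_{i\le j}\log(1+\delta_{s_a,i})+\sum_{i>j}g_i(s_a)\Big)\bigg).
\end{equation*}
Let $Z_j^*$ be the same sum with the terms $i=j$ omitted. Condition on $y_1,\dots,y_{j-1}$ and $g_{j+1},\dots,g_n$, which determine $Z_j^*$. If $Z_j^*=0$, then $Z_j=Z_{j-1}=0$. Otherwise the summands of $Z_j^*$, normalised, define a probability measure $\pi$ on $\cF$. In the notation of Proposition \ref{PropStep}, with $y=y_j$ and $g_\sigma=\sum_ag_j(s_a)$,
\begin{equation*}
Z_j=Z_j^*\av w,\qquad\qquad Z_{j-1}=Z_j^*\av{e^{\beta g}} .
\end{equation*}
By Proposition \ref{PropCov}, the covariance hypothesis holds with $d^2\eta_n$, except on an event of probability at most $e^{-n}$ determined by $y_1,\dots,y_{j-1}$. Put $f_n=n^{-1}\E\log Z_0$. Applying Proposition \ref{PropStep} and summing over $j$, we get
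\begin{equation*}
\E\,\phi(n^{-1}\log Z_n-f_n)-\E\,\phi(n^{-1}\log Z_0-f_n)\to0
\end{equation*}
for all $\phi\in C_c^\infty(\R)$. By the Gaussian Poincar\'e inequality, $n^{-1}\log Z_0$ has variance $O(1/n)$. So the second expectation tends to $\phi(0)$, and $n^{-1}\log Z_n-f_n\to0$ in probability.

The sums $Z_n$ and $Z_0$ run over at most $4^{dn}$ terms, equal to $\exp(\beta\sqrt n\sum_aH^\circ(s_a))$ and $\exp(\beta\sqrt n\sum_aG(s_a))$, respectively. In both cases $(\beta n)^{-1}\log Z$ is within $d\log4/\beta$ of the corresponding maximum divided by $\sqrt n$. As $\beta$ is arbitrary, the proof is complete.
\end{proof}

It remains to restore the mean $m_1$. As in \cite{Beck}, we treat it as a perturbation of rank one.

\begin{lemma}\label{LemRank}
Let $W$ be a real matrix with $l$ columns, and let $W_{[j]}$ be $W$ without its $j$-th column. Let the columns of $R$ form an orthonormal basis of the zero-sum vectors in $\R^l$. Then
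\begin{equation*}
|W^TW|\le\|W\|_\HS^2\,|R^TW^TWR|,\qquad\qquad |R^TW^TWR|\le\sum_{j=1}^l|W_{[j]}^TW_{[j]}| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $v=l^{-1/2}(1,\dots,1)^T$. Then $|W^TW|$ is the Gram determinant of $Wv$ together with the columns of $WR$, which gives the first inequality. Next, $|R^TW^TWR|=v^T(W^TW)^{\mathrm{adj}}v$. The adjugate matrix is positive semidefinite, so this is at most its trace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmComp}]
Projecting the columns of $U_s$ onto the zero-sum vectors removes $m_1$ and does not increase their Gram determinant. Since $(k-1)_l/(k)_l\ge\varepsilon$, formula \eqref{GS} gives
\begin{equation*}
H(s)\ge H^\circ_{\mathrm{bordered}}(s)+\log\varepsilon .
\end{equation*}
The lower bound in \eqref{Comp} follows from Proposition \ref{PropCirc}.

For the upper bound, note that $U_sR=V_sR$, and that $\sum_{i,j\le n}X_{ij}^2\le n^3$ with probability tending to one. On this event, Lemma \ref{LemRank} gives, for all blocks,
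\begin{equation*}
H(I,J)\le\max_{j\in J}H^\circ_{\mathrm{plain}}(I,J\setminus\{j\})+4\log n .
\end{equation*}
Apply Proposition \ref{PropCirc} to the family $\cF'$ obtained from $\cF$ by deleting one column from each block, in all possible ways. (For $l=1$ both fields vanish on $\cF'$.) The variance of $G(I,J)-G(I,J\setminus\{j\})$ is $\psi(l/k)-\psi((l-1)/k)=O(1/n)$, and there are at most $n4^n$ such differences. So the expected maxima of $\sum_aG(s_a)$ over $\cF$ and over $\cF'$ differ by $O(1)$.
\end{proof}

\section{Proof of Theorem \ref{ThmParisi}}
Theorem \ref{ThmComp} leaves us with a spin glass on the $k$-subsets of $[n]$. Formulae of the kind we need are known, see \cite{AC,JS} for zero temperature and \cite{MP} for general mixtures. Our $\xi$ has odd terms and a finite radius of convergence, so we deduce the exact statement required from Panchenko's theorem.

\subsection{Panchenko's formula}
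\begin{definition}[$\cR_\zeta$]
Let $\zeta\colon[0,1)\to[0,\infty)$ be a nondecreasing step function, equal to $\zeta_i$ on $[t_i,t_{i+1})$, where $0=t_0<\dots<t_r=1$. For a Lipschitz function $f$ of a real variable $x$, put
\begin{equation*}
f_r=f,\qquad f_i(x)=\frac1{\zeta_i}\log\E\exp\big(\zeta_if_{i+1}(x+z\sqrt{t_{i+1}-t_i})\big),\qquad\cR_\zeta[f]=f_0(0),
\end{equation*}
with the convention of Definition \ref{DefP} when $\zeta_i=0$.
\end{definition}

By H\"older's inequality, $\cR_\zeta[f]$ is convex in $f$ and nondecreasing in both $f$ and $\zeta$.

\begin{lemma}\label{LemCont}
Let $\zeta\le1$ and $\eta\le1$. If $f,g$ are $K$-Lipschitz and $|f(x)-g(x)|\le\eta(1+|x|)$, then $|\cR_\zeta[f]-\cR_\zeta[g]|\le C_K\eta$.
\end{lemma}
\begin{proof}
By monotonicity and convexity,
\begin{equation*}
\cR_\zeta[g]-\cR_\zeta[f]\le\eta\big(\cR_\zeta[f+1+|x|]-\cR_\zeta[f]\big)\le\eta\big(\log\E e^{f(z)+1+|z|}-\E f(z)\big)\le C_K\eta .
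\end{equation*}
Now exchange $f$ and $g$.
\end{proof}

The next statement is Theorem 1 of \cite{Panchenko}, written in the time variable $t=\tilde\xi'(q)/\tilde\xi'(u)$.

\begin{proposition}[Panchenko]\label{PropPan}
Let $\Sigma\subset\R$ be finite and $\min_\Sigma\sigma^2<u<\max_\Sigma\sigma^2$. Let $\tilde\xi\in C^3(\R)$ be even, with $\tilde\xi(0)=0$ and $\tilde\xi''>0$ on $(0,\infty)$. Let $\mathsf H$ be a centered Gaussian field on $\Sigma^n$ with covariance $n\tilde\xi(\sigma\cdot\sigma'/n)$. Put $\tilde T=\tilde\xi'(u)$ and define $\tilde\chi$ on $[0,1]$ by $\tilde\xi'(\tilde\chi(t))=\tilde Tt$. If $\beta>0$ and $\varepsilon_n\to0$ slowly enough, then
\begin{multline}\label{Pan}
\lim_{n\to\infty}\frac1n\,\E\log\sum_{|\sigma\cdot\sigma/n-u|\le\varepsilon_n}e^{\beta\mathsf H(\sigma)}\\
=\inf_{\zeta\le1,\ \lambda\in\R}\left\{\cR_\zeta\Big[\log\sum_{\sigma\in\Sigma}e^{\beta\sqrt{\tilde T}\sigma x+\lambda\sigma^2}\Big]-\lambda u-\frac{\beta^2\tilde T}2\int_0^1\zeta\tilde\chi\,dt\right\}.
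\end{multline}
\end{proposition}

\subsection{Subsets of a given size}
\begin{proposition}\label{PropGround}
Let $\xi$ be as in Definition \ref{DefP} and let $k/n\to\alpha$. Let $\mathsf G$ be a centered Gaussian field on the $k$-subsets of $[n]$ with covariance $n\xi(\#(I\cap I')/n)+o(n)$, uniformly in $I,I'$. Then $n^{-1}\E\max_I\mathsf G(I)\to\cP$.
\end{proposition}
\begin{proof}
Put $T=\xi'(\alpha)$. Let $\chi(t)$ be the solution of $\xi'(\chi)=Tt$ if $Tt\ge\xi'(0)$, and zero otherwise. The substitution $t=\xi'(q)/T$ turns \eqref{Parisi} into
\begin{equation}\label{Parisi2}
\cP=\inf_{\zeta,\lambda}\left\{\cR_\zeta\big[\max(\sqrt Tx+\lambda,0)\big]-\lambda\alpha-\frac T2\int_0^1\zeta\chi\,dt\right\}.
\end{equation}
Strictly, it produces only those $\zeta$ which vanish on $[0,\xi'(0)/T)$. But $\chi=0$ there, so replacing $\zeta$ by zero on that interval can only lower the expression.

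We claim that, for each $\beta>0$,
\begin{equation}\label{Free}
\frac1n\,\E\log\sum_Ie^{\beta\mathsf G(I)}\to\cP_\beta:=\inf_{\zeta\le1,\ \lambda}\left\{\cR_\zeta\big[\log(1+e^{\beta\sqrt Tx+\lambda})\big]-\lambda\alpha-\frac{\beta^2T}2\int_0^1\zeta\chi\,dt\right\}.
\end{equation}
For a small $a>0$, take $\Sigma=\{a,1\}$ and $u=\alpha+(1-\alpha)a^2$. Let $\xi_a$ be the Taylor polynomial of $\xi$ of degree $\lceil1/a\rceil$. Its coefficients are nonnegative, so there is a Gaussian field $\mathsf H$ on $\Sigma^n$ with covariance $n\xi_a(\sigma\cdot\sigma'/n)$. All overlaps $\sigma\cdot\sigma'/n$ are at least $a^2$.

Since $\xi_a''>0$ on $[0,\infty)$ and $0<\xi_a(a^2)<a^2\xi_a'(a^2)$, the restriction of $\xi_a'$ to $[a^2,\infty)$ extends to an odd $C^2$ function with positive derivative and with integral $\xi_a(a^2)$ over $[0,a^2]$. Let $\tilde\xi$ be the primitive of this function vanishing at zero. It agrees with $\xi_a$ on $[a^2,\infty)$, so Proposition \ref{PropPan} applies to $\mathsf H$. We now let $a\to0$ on both sides of \eqref{Pan}.

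On the right, $\tilde T\to T$, and $\tilde\chi\to\chi$ pointwise and boundedly. After renaming $\lambda(1-a^2)$ as $\lambda$, the first two terms in the braces become
\begin{equation*}
\cR_\zeta\big[\log(e^{a\beta\sqrt{\tilde T}x}+e^{\beta\sqrt{\tilde T}x+\lambda})\big]-\lambda\alpha .
\end{equation*}
By Lemma \ref{LemCont}, the expression in braces converges to the one in \eqref{Free}, uniformly in $\zeta\le1$ and $\lambda$. So the right-hand side tends to $\cP_\beta$.

On the left, each $\sigma$ in the sum has $k+o(n)$ coordinates equal to $1$. Let $I(\sigma)$ be a $k$-set nearest to the set of these coordinates. If $\varepsilon_n\to0$ slowly, every $k$-set has between $1$ and $e^{o(n)}$ preimages. The covariances of $\mathsf H(\sigma)$ and $\mathsf G(I(\sigma))$ differ by at most $(\eta(a)+o(1))n$, where $\eta(a)\to0$ as $a\to0$. By Gaussian interpolation, the expected logarithms of two partition functions on the same finite set differ by at most $\beta^2$ times the largest difference of the covariances. This proves \eqref{Free}.

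Rescaling $\zeta$ and $\lambda$ by $\beta$, we get
\begin{equation*}
\frac{\cP_\beta}\beta=\inf_{\zeta\le\beta,\ \lambda}\left\{\cR_\zeta\big[\beta^{-1}\log(1+e^{\beta(\sqrt Tx+\lambda)})\big]-\lambda\alpha-\frac T2\int_0^1\zeta\chi\,dt\right\}.
\end{equation*}
Since $0\le\beta^{-1}\log(1+e^{\beta v})-\max(v,0)\le\beta^{-1}\log2$, this tends to \eqref{Parisi2} as $\beta\to\infty$. Finally, the left-hand side of \eqref{Free}, divided by $\beta$, is within $\beta^{-1}\log2$ of $n^{-1}\E\max\mathsf G$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{ThmParisi}]
We use Theorem \ref{ThmComp} with $d=1$ and with $\max(n,p)$ in place of $n$. If $\gamma<\alpha$, take the blocks $(I,[p])$. If $\gamma>\alpha$, transpose the array and take the blocks $([p],I)$. Writing $G(I)$ for the Gaussian field, its covariance is, respectively,
\begin{equation*}
\psi\big(p\,\#(I\cap I')/k^2\big)\qquad\text{or}\qquad\psi\big(\#(I\cap I')/p\big).
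\end{equation*}
Both equal $\xi(\#(I\cap I')/n)+o(1)$. Proposition \ref{PropGround}, applied to $\mathsf G=\sqrt n\,G$, gives
\begin{equation}\label{GMax}
n^{-1/2}\,\E\max_IG(I)\to\cP,
\end{equation}
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorBounds}]
Taking all $\zeta_i=0$ in \eqref{Parisi} and optimising over $\lambda$ gives $\cP\le v_\alpha\sqrt{\xi'(\alpha)}$. For the lower bound, a field with covariance $n\xi(\#(I\cap I')/n)$ is the sum of $\sqrt{\xi'(0)}\sum_{i\in I}z_i$, with independent standard normal $z_i$, and an independent centered field. Evaluate it at the set of the $k$ largest $z_i$. The mean is $(v_\alpha\sqrt{\xi'(0)}+o(1))n$, and Proposition \ref{PropGround} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSimplex}]
Volume is translation invariant, so we may assume $m_1=0$. With $W=U_I^T$, the simplex has volume $\sqrt{k\,|R^TW^TWR|}/(k-1)!$. By Lemma \ref{LemRank}, up to factors polynomial in $n$ with high probability, the maximum of $|R^TW^TWR|$ lies between the largest Gram determinants of $k$ rows and of $k-1$ rows. Apply Theorem \ref{ThmParisi} to both.
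\end{proof}

\section{Proof of Theorem \ref{ThmAlg}}
On $(k,p)$-blocks we use the metric
\begin{equation*}
\dist\big((I,J),(I',J')\big)=\max\left(\frac{\#(I\setminus I')}k,\ \frac{\#(J\setminus J')}p\right).
\end{equation*}
For $0<\eta\le1/2$, we need three elementary facts.
\begin{itemize}
\item The variance of $G(s)$ tends to $\psi(\rho)=2\Lambda+\kappa\rho$.
\item If $\dist(s,t)\ge\eta$, then $\E G(s)G(t)\le\psi(1-\eta)$.
\item Given $I$, at most $e^{2h(\eta)n}$ sets $I'$ of size $k$ satisfy $\#(I\setminus I')\le\eta k$.
\end{itemize}

\subsection{Growth of the Parisi constant}
The expected maximum of $N$ centered Gaussian variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log N}$. So \eqref{GMax} gives $\cP^2\le2h(\alpha)\psi(\rho)$.

Conversely, a maximal collection of blocks $(I,[p])$ at mutual distances at least $\eta$ has at least $\binom nke^{-2h(\eta)n}$ members. On this collection, compare $G$ with independent normal variables of variance $\psi(p/k)-\psi(1-\eta)$. The Sudakov--Fernique inequality gives
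\begin{equation}\label{PLow}
\cP^2\ge2\big(h(\alpha)-2h(\eta)\big)\big(\psi(\rho)-\psi(1-\eta)\big)
\end{equation}
whenever both factors are positive. Letting $\rho\to1$ and then $\eta\to0$ proves part (a).

\subsection{Stable algorithms}
Put $d=\lceil\Lambda\rceil\ge3$ and $\eta=d^{-2}$. Let $\cA$ be stable and let $\omega>0$ be small. Starting from $U^{(0)}=U$, replace the original columns by fresh ones, $\lfloor\omega n\rfloor$ at a time, until none is left. This produces matrices $U^{(0)},\dots,U^{(N)}$, each distributed as $U$, where $N$ is bounded independently of $n$. Up to the order of columns, $U^{(t)}$ is the submatrix of one $n\times2p$ array with a deterministic column set $J_t$. Let
\begin{equation*}
s^{(t)}=(\cA(U^{(t)}),J_t).
\end{equation*}
By stability, we can choose $\omega$ so that $\omega n\le\eta p$ and, with probability tending to one,
\begin{equation}\label{Slow}
\dist(s^{(t)},s^{(t+1)})\le\eta\qquad\text{for all }t<N .
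\end{equation}

\begin{definition}[Ladders]
A \emph{ladder} is a $d$-tuple of $(k,p)$-blocks, with column sets among $J_0,\dots,J_N$, such that all mutual distances are at least $\eta$ and each block after the first is within $2\eta$ of an earlier one.
\end{definition}

\begin{proposition}\label{PropLadder}
If \eqref{Slow} holds, then some $d$ of the blocks $s^{(t)}$ form a ladder.
\end{proposition}
\begin{proof}
Put $t_1=0$. Let $t_{a+1}$ be the first $t>t_a$ such that $s^{(t)}$ has distance at least $\eta$ from each of $s^{(t_1)},\dots,s^{(t_a)}$. This happens at the latest when $\eta p$ further columns have been replaced. So each new block uses at most $2\eta p$ columns, and since $2d\eta\le1$, we obtain $d$ blocks. The block $s^{(t_{a+1}-1)}$ is within $\eta$ of one of those already chosen. By \eqref{Slow}, $s^{(t_{a+1})}$ is within $2\eta$ of the same block.
\end{proof}

\begin{proposition}\label{PropNoLadder}
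There is $C_0$, depending only on $\kappa$, such that with probability tending to one every ladder contains a block $s$ with $H(s)\le C_0\sqrt{n\log\Lambda}$.
\end{proposition}
\begin{proof}
The logarithm of the number of ladders is at most $n\log2+2d\,h(2\eta)n+O(1)$. For large $n$ this is at most $Cn$, with $C$ absolute. For every ladder, the variance of $d^{-1}\sum_aG(s_a)$ is at most
\begin{equation*}
\psi(p/k)/d+\psi(1-\eta)\le C_\kappa\log\Lambda .
\end{equation*}
So the expected maximum of this average over all ladders is at most $\sqrt{2CC_\kappa\,n\log\Lambda}$. Apply Theorem \ref{ThmComp} to the family of ladders, with $2n$ in place of $n$, and take $C_0=\sqrt{2CC_\kappa}+1$.
\end{proof}

Suppose that part (b) fails. Then, along a subsequence, all $N+1$ blocks satisfy $H(s^{(t)})>C_0\sqrt{n\log\Lambda}$ with probability tending to one. This contradicts Propositions \ref{PropLadder} and \ref{PropNoLadder}. \qed

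\section{Final remarks}
The hypothesis $\gamma\ne\alpha$ cannot be dropped from Theorem \ref{ThmParisi}. For $k>p$, the Cauchy--Binet formula says that $e^{H(I)}$ is the average of $e^{H(I')}$ over the $p$-subsets $I'$ of $I$. So the maximum over square submatrices dominates the maximum for every larger $k$. By \eqref{PLow}, $M_n/\sqrt n\to\infty$ in probability when $k=p$ and $p/n\to\gamma\in(0,1)$.

If rows and columns are both chosen freely, Theorem \ref{ThmComp} still applies. It reduces the problem to a bipartite spin glass, whose ground state energy we have not evaluated. We also leave open the exact value which stable algorithms can reach, and whether any polynomial time algorithm does better than they do.

\begin{thebibliography}{99}
\bibitem{AC} A. Auffinger and W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, \emph{Ann. Probab.} 45 (2017).
\bibitem{Beck} D. Beck, On the fourth moment of a random determinant, arXiv:2207.09311.
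\bibitem{BLP1} D. Beck, Z. Lv and A. Potechin, The sixth moment of random determinants, arXiv:2206.11356.
\bibitem{BLP2} D. Beck, Z. Lv and A. Potechin, The sixth moment of random determinants for arbitrarily distributed random entries, arXiv:2607.26857.
\bibitem{CJL} T. T. Cai, T. Jiang and X. Li, Asymptotic analysis for extreme eigenvalues of principal minors of random matrices, arXiv:1905.08757.
\bibitem{CH} P. Carmona and Y. Hu, Universality in Sherrington--Kirkpatrick's spin glass model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).
\bibitem{Chatterjee} S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.
\bibitem{Dembo} A. Dembo, On random determinants, \emph{Quart. Appl. Math.} 47 (1989).
\bibitem{DMS} A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, \emph{Ann. Probab.} 45 (2017).
\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham and J. Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.
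\bibitem{DP} I. Dumitriu and E. Paquette, Spectra of overlapping Wishart matrices and the Gaussian free field, arXiv:1410.7268.
\bibitem{GS} D. Gamarnik and M. Sudan, Limits of local algorithms over sparse random graphs, \emph{Ann. Probab.} 45 (2017).
\bibitem{JS} A. Jagannath and S. Sen, On the unbalanced cut problem and the generalized Sherrington--Kirkpatrick model, \emph{Ann. Inst. H. Poincar\'e D} 8 (2021).
\bibitem{MP} J.-C. Mourrat and D. Panchenko, Extending the Parisi formula along a Hamilton--Jacobi equation, \emph{Electron. J. Probab.} 25 (2020).
\bibitem{NV} H. H. Nguyen and V. Vu, Random matrices: law of the determinant, \emph{Ann. Probab.} 42 (2014).
\bibitem{Nikolov} A. Nikolov, Randomized rounding for the largest simplex problem, \emph{Proc. 47th ACM STOC} (2015).
\bibitem{NRR} H. Nyquist, S. O. Rice and J. Riordan, The distribution of random determinants, \emph{Quart. Appl. Math.} 12 (1954).
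\bibitem{Panchenko} D. Panchenko, Free energy in the generalized Sherrington--Kirkpatrick mean field model, \emph{Rev. Math. Phys.} 17 (2005), arXiv:math/0405362.
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Talagrand} M. Talagrand, The Parisi formula, \emph{Ann. of Math.} 163 (2006).
\bibitem{Turan} P. Tur\'an, On a problem in the theory of determinants, \emph{Acta Math. Sinica} 5 (1955).
\bibitem{Wein} A. S. Wein, Optimal low-degree hardness of maximum independent set, arXiv:2010.06563.
\end{thebibliography}

\end{document}
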